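# Doubly robust evaluation with learned shrinkage is near-minimax for every class of noisy graded rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust estimators with shrinkage choose their importance weights by minimizing a bound on the mean squared error. We show that, for noisy graded rewards, no other approach to off-policy evaluation can do much better. In our model, each action has one of finitely many grades, apart from a null action with reward zero. The grades have known reward laws that are linearly independent, have distinct means, and are at finite $\chi^2$ divergence from one another. Fix any class of grade functions, any level of misspecification, and any moment or tail conditions on the known importance weights. In the worst case over contexts and policies, a shrinkage estimator attains the minimax mean squared error up to a factor $O(\log^{10}n)$ and an additive $O(1/n)$. It trains a reward predictor that may abstain, and it keeps the importance weight exactly where the predictor abstains. The proof converts an arbitrary off-policy estimator into such a predictor. The result is statistical, and we do not give an efficient algorithm.

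## 1. Introduction

Recommender systems and search engines routinely need to judge a new policy from the logs of an old one. This task is known as *off-policy evaluation*. The standard tool is the doubly robust (DR) estimator (Dudík et al., 2011), which corrects a reward predictor with importance-weighted residuals. When rewards are noisy and weights are large, the correction has high variance even if the predictor is perfect.

Su et al. (2020) proposed to treat the weights as optimization variables and to shrink them so as to minimize a bound on the mean squared error (MSE). They also found that the best way to train the predictor depends on the shrinkage. Their framework appears to give up a great deal. It bounds the bias through the size of the prediction errors, so it takes no credit for errors that cancel. It also uses each evaluation sample separately and linearly. An unrestricted estimator can exploit cancellation, and it can use arbitrary statistics of the data to detect errors that it cannot locate.

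This raises a basic question: *If the predictor and the shrinkage are learned together, how much can any other estimator still gain?* For noisy graded rewards, in the worst-case setting of Section 2, we show that the gain is at most polylogarithmic. Our contributions are as follows.

- We prove that the optimized shrinkage bound matches the minimax error up to logarithmic factors and a small additive term. The reward class is arbitrary and may be misspecified, and the weights may have infinite variance.
- We identify the learning problem that governs this error. A predictor must label a list of items with at most $k$ mistakes and at most $k^2$ abstentions, for $k$ as small as possible.
- We show that two classes of VC dimension $d$ can have minimax MSEs that differ by a factor of $d$, up to logarithms. The shrinkage bound can lose the same factor if the shrunk weight is a function of the original weight alone.

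**Comparison with related work.** Without a reward model, Wang et al. (2017) show that DR is minimax optimal under moment conditions, and Ma et al. (2022) show that a switching estimator is optimal for multi-armed bandits. Mou et al. (2022) prove local optimality of two-stage estimators, and Mou et al. (2023) treat kernel classes without overlap. These results do not determine the error for a general discrete class, where it can be far below that of DR with a perfect predictor.

The value of a policy is a linear functional of the rewards. Such functionals are well understood over convex classes (Donoho, 1994) and sparse vectors (Collier et al., 2017). For unions of convex sets, Cai and Low (2004) and Juditsky and Nemirovski (2020) give bounds whose gap grows with the logarithm of the number of pieces. In a discrete class every function is its own piece, so this gap grows with the VC dimension. Our gap does not depend on the class.

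Prediction with abstention goes back to Chow (1970). Its trade-off with mistakes is studied by Sayedi et al. (2010) and Zhang and Chaudhuri (2014), among others. To our knowledge, its equivalence with off-policy evaluation is new. We credit the techniques that we borrow where they appear.

## 2. Setup

We observe $n\ge8$ independent rounds $(x_i,a_i,r_i)$ and write $L=\log n$. Contexts are drawn from a distribution $D$ on a countable set $\mathcal X$. Actions are drawn from a logging policy $\mu$ on a finite set $\mathcal A$. We want the expected reward $V(\pi)$ of a target policy $\pi\ll\mu$. Both policies are known, and $w(x,a)=\pi(a\mid x)/\mu(a\mid x)$ is the importance weight.

There is a *null action* $a_0$, such as showing nothing, whose reward is always zero. Let $\mathcal Z=\mathcal X\times(\mathcal A\setminus\{a_0\})$. Each pair $z\in\mathcal Z$ has an unknown *grade* $y(z)\in[q]$, and its reward is drawn from a law $\nu_{y(z)}$ on $[0,1]$. We write $m_k$ for the mean of $\nu_k$ and $\eta(x,a)$ for the expected reward.

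**Assumption 1.** The laws $\nu_1,\dots,\nu_q$ are known, linearly independent and mutually absolutely continuous. Moreover,
$$\Delta:=\min_{k\ne l}|m_k-m_l|>0,\qquad \chi:=\max_{k,l}\int\Big(\frac{d\nu_l}{d\nu_k}\Big)^2d\nu_k<\infty .$$

Throughout, $c$ and $C$ denote positive constants that depend only on these laws.

**Example 1 (Flip noise).** Take $\nu_1=\mathrm{Bernoulli}(p)$ and $\nu_2=\mathrm{Bernoulli}(1-p)$ with $0<p<1/2$. For $p=1/4$, this is the noise in the stochastic classification benchmark of Su et al. (2020). Assumption 1 also covers ratings observed through an invertible confusion matrix with positive entries and distinct means. It excludes deterministic rewards, and Bernoulli rewards with three or more grades.

A *problem* is a tuple $(D,\mu,\pi,y)$. Fix a class $\mathcal F$ of at least two functions $\mathcal Z\to[q]$, a level $\xi\ge0$, and a set $\Psi$ of nondecreasing functions $[0,\infty)\to[0,\infty]$. A problem is *admissible* if

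1. some $f\in\mathcal F$ satisfies $\mathbb P_\pi[z\in\mathcal Z,\ y(z)\ne f(z)]\le\xi$, and
2. $\mathbb E_\mu[\psi(w)\mathbf 1\{z\in\mathcal Z\}]\le1$ for all $\psi\in\Psi$.

The second condition can express bounded weights, moment bounds, tail bounds, or no restriction. The minimax error is
$$R:=\inf_T\ \sup_{\text{admissible}}\ \big(\mathbb E(T-V(\pi))^2\big)^{1/2}.$$
Here $T$ is any function of the data and of $(D,\mu,\pi)$, so the competing estimators even know $D$.

A *learner* sees the policies and the first $\lfloor n/2\rfloor$ rounds, but not $D$. It returns a predictor $\hat\eta$ with values in $[0,1]$ and weights $0\le\hat w\le w$. The DR estimator with shrinkage, $\hat V_{\rm DRs}$, averages
$$\sum_a\pi(a\mid x_i)\hat\eta(x_i,a)+\hat w(x_i,a_i)\big(r_i-\hat\eta(x_i,a_i)\big)$$
over the remaining rounds. We score a learner by its *shrinkage bound* $B$, defined by
$$B^2:=\sup_{\text{admissible}}\mathbb E\Big[\big(\mathbb E_\mu[(w-\hat w)\,|\eta-\hat\eta|]\big)^2+\frac2n\,\mathbb E_\mu[\hat w^2(r-\hat\eta)^2]\Big].\tag{1}$$
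The outer expectation is over training. The optimistic and pessimistic bounds of Su et al. are relaxations of these two terms.

**Proposition 1.** *Every learner satisfies $R\le B$. On every admissible problem, its estimator $\hat V_{\rm DRs}$ has root MSE at most $B+(2n)^{-1/2}$.*

All proofs are in the appendix.

## 3. Our Approach: Shrinkage by Abstention

Keeping the weight on $k^2$ noisy samples adds about as much error as mispredicting $k$ samples whose weights are dropped. This suggests the following measure of a class.

### 3.1 The Abstention Number

Let $\mathbf z=(z_1,\dots,z_N)$ be a list of pairs in $\mathcal Z$, possibly with repetitions. Let $\Theta(\mathbf z,J)$ contain the vectors $(y(z_1),\dots,y(z_N))$ for which $y:\mathcal Z\to[q]$ differs from some $f\in\mathcal F$ at no more than $J$ positions of the list.

A *rule* sees $\mathbf z$ and independent rewards $r_i\sim\nu_{\theta_i}$. At each position it outputs a grade or abstains, and it may randomize.

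**Definition 1.** The *abstention number* $\kappa(N,J)$ is the smallest positive integer $k$ with the following property. For every list $\mathbf z$ of length at most $N$, some rule makes at most $k$ mistakes and at most $k^2$ abstentions in expectation, for every $\theta\in\Theta(\mathbf z,J)$.

This number can be computed from posterior marginals. For a prior on $\Theta(\mathbf z,J)$, let $e_i=1-\max_l\mathbb P(\theta_i=l\mid r_1,\dots,r_N)$.

**Proposition 2.** *Let $\kappa'$ be the smallest positive integer $k$ such that $\sum_i\mathbb E\min\{e_i,1/k\}\le k$ for all lists of length at most $N$ and all priors. Then $\kappa(N,J)\le\kappa'\le2\kappa(N,J)$.*

### 3.2 The Estimator

Let
$$G(W)=\min\Big\{1,\ \frac1W,\ \inf_{\psi\in\Psi}\frac1{\psi(W)}\Big\}.$$
By Markov's inequality, $\mathbb P_\mu[z\in\mathcal Z,\ w\ge W]\le G(W)$. Consider the levels $W=2^j/n$ for $j\ge0$, and let $W^\star$ be the first with $G(W^\star)\le1/n$. We call the levels below $W^\star$ *light*. There are at most $4L$ of them. For each light level, define
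$$N_W=\min\{n,\ 6nG(W)+3L\},\qquad J_W=\frac{6n\xi}{W}+3L,\qquad \kappa_W=\kappa(N_W,J_W),$$
and let $\mathcal Z_W=\{z\in\mathcal Z: W\le w(z)<2W\}$. Fix any $f_0\in\mathcal F$.

Our learner splits its training rounds into three equal folds, discarding any remainder. A fold predicts at a query $z\in\mathcal Z_W$ in three steps.

1. Insert $z$ at a uniformly random position of the fold. Give it an artificial reward, drawn from the measure $\min_k\nu_k$ normalized to mass one.
2. Delete all rounds outside $\mathcal Z_W$.
3. Run a rule that attains $\kappa_W$ on the resulting list, and return its output at the inserted position. If the list is longer than $N_W$, return grade 1.

The learner then sets
$$(\hat\eta(z),\hat w(z))=\begin{cases}(m_k,\ 0)&\text{if at least two folds return grade }k,\\ (m_1,\ w(z))&\text{otherwise.}\end{cases}$$
On the rest of $\mathcal Z$ it sets $\hat\eta(z)=m_{f_0(z)}$ and $\hat w(z)=0$. On the null action, both are zero.

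### 3.3 Main Result

Define
$$H=\sup_{\text{admissible}}\mathbb P_\pi[z\in\mathcal Z,\ w\ge W^\star,\ y\ne f_0],\qquad \Phi=H+\max_{W\text{ light}}\frac{W\kappa_W}{n},$$
where an empty maximum is zero. The term $H$ accounts for pairs that are too rare to be logged. It vanishes if $\Psi$ only imposes a bound $w\le\bar W<n$.

**Theorem 1.** *Under Assumption 1, for every $\mathcal F$, $\xi$, $\Psi$ and $n$ as in Section 2, the learner above satisfies*
$$\frac{c\,\Phi}{L^4}\ \le\ R\ \le\ B\ \le\ C\Big(L\Phi+\frac1n\Big).$$
*In particular, $B\le C(L^5R+1/n)$, and on every admissible problem*
$$\mathrm{MSE}(\hat V_{\rm DRs})\le C\Big(L^{10}R^2+\frac1n\Big).$$

The term $1/n$ in the MSE comes from sampling the contexts. It improves to $1/n^2$ if the direct term is computed under a known $D$, as the competitors may do. No constant depends on the size or structure of $\mathcal F$.

## 4. From Estimators to Abstaining Rules

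The main part of Theorem 1 is its first inequality. An off-policy estimator returns one number, and it need not say where a predictor is wrong. We must extract from it a short list that contains almost all of the wrong positions.

We identify $\theta\in[q]^N$ with its one-hot encoding in $\mathbb R^{qN}$ and write $m_\theta=(m_{\theta_1},\dots,m_{\theta_N})$. The letter $g$ denotes a standard Gaussian vector. The first two lemmas move the problem to Gaussian observations.

**Lemma 1.** *There is $\alpha=c/\sqrt L\le1$ with the following property. For $N\le n$, independent rewards $r_i\sim\nu_{\theta_i}$ can be transformed, without knowledge of $\theta$, into three independent copies of $\theta+g/\alpha$, up to total variation error $n^{-2}$.*

Fix this $\alpha$, and let $a=\alpha/(3L)$.

**Lemma 2.** *Let $W$ be light and let $\mathbf z$ have length $N\le N_W$. There are polynomials $M_\sigma$, one for each $\sigma\in\{\pm1\}^N$, and a number $1\le\varepsilon\le CL^3nR/W$ such that*
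$$\mathbb E\big(M_\sigma(\theta+g/a)-\langle\sigma,m_\theta\rangle\big)^2\le\varepsilon^2\tag{2}$$
*for all $\sigma$ and all $\theta\in\Theta(\mathbf z,J_W)$.*

**Lemma 3.** *Let $N\le n$ and $\varepsilon\ge1$. Suppose that (2) holds for all $\sigma$ and all $\theta$ in some set $\Theta\subseteq[q]^N$. Then there is a procedure that, given three independent copies of $\theta+g/\alpha$, abstains at no more than $C\varepsilon^2$ positions and makes at most $C\varepsilon\sqrt L/\alpha$ mistakes in expectation, for every $\theta\in\Theta$.*

Lemma 3 is the central step. The linear Fourier coefficients of $\sigma\mapsto M_\sigma$ give a predictor with $O(\varepsilon^2)$ mistakes, as in reconstruction attacks on private data (Dinur and Nissim, 2003; Dwork and Yekhanin, 2008). We need to reduce $\varepsilon^2$ to about $\varepsilon$.

To do so, we bias $\sigma$ toward the errors on a subset of the mistakes. The estimator must notice this bias, so its Fourier coefficients must put substantial mass on that subset. From the coefficients we build a family of candidate abstention regions, one of which covers almost all mistakes. The family has small Gaussian width, so fresh data can select a good member.

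## 5. Two Classes with the Same VC Dimension

Consider flip noise, an infinite $\mathcal Z$, $\xi=0$, and the single overlap condition $w\le\bar W$ with $\bar W\ge1$. Let $2\le d\le\frac12\sqrt{n/\bar W}$. The class $\mathcal F_{\rm fixed}$ allows any grades on $d$ given pairs and has grade 1 elsewhere. The class $\mathcal F_{\rm sparse}$ allows grade 2 on any set of at most $d$ pairs. Both have VC dimension $d$.

**Proposition 3.** *In this setting, up to constants and powers of $L$,*
$$R\asymp\frac{\bar W\sqrt d}{n}\ \text{ for }\mathcal F_{\rm fixed},\qquad R\asymp\frac{\bar Wd}{n}\ \text{ for }\mathcal F_{\rm sparse}.$$
*For $\mathcal F_{\rm fixed}$, any learner whose weights have the form $\hat w=\phi(w)$ satisfies $B\ge c\bar Wd/n$, even if $\phi$ is chosen from the training data.*

The second rate parallels the Gaussian result of Collier et al. (2017). The last statement covers clipping and optimistic shrinkage, with any predictor and any trained coefficient. It concerns the bound (1), and it shows that the optimal bound requires shrinkage that depends on more than the size of the weight.

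## 6. Conclusion

For noisy graded rewards, learning the predictor and the shrinkage together is minimax optimal up to logarithmic factors. The error is governed by a trade-off between mistakes and abstentions, and it suffices to keep each weight in full or drop it.

Our construction uses $\mathcal F$, $\xi$, $\Psi$ and the noise laws, and its guarantee is a worst-case one. We have not optimized the logarithms. It remains open to find efficient learners for specific classes, and to determine what happens when the reward laws are linearly dependent.

## A. Analysis of the Shrinkage Estimator

### A.1 Proof of Proposition 1

First replace the direct term by its expectation under $D$. Given the training outcome, the resulting estimator has bias $\mathbb E_\mu[(\hat w-w)(\eta-\hat\eta)]$ and variance at most $\frac2n\mathbb E_\mu[\hat w^2(r-\hat\eta)^2]$. Its root MSE is therefore at most $B$, which gives $R\le B$.

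The sampled direct term is a conditional i.i.d. average of at least $n/2$ variables in $[0,1]$. It differs from its expectation by at most $(2n)^{-1/2}$ in root mean square. ∎

### A.2 Proof of Proposition 2

Fix a list and an integer $k$. Charge $1$ for each mistake and $1/k$ for each abstention. The Bayes risk of a prior is $\sum_i\mathbb E\min\{e_i,1/k\}$. The parameter and decision sets are finite, so some rule has maximum risk equal to the largest Bayes risk.

For $k=\kappa'$, this rule has risk at most $k$. It therefore makes at most $k$ mistakes and $k^2$ abstentions in expectation, and $\kappa\le\kappa'$. For $k=2\kappa$, a rule that attains $\kappa$ has risk at most $3\kappa/2\le k$. Hence $\kappa'\le2\kappa$. ∎

### A.3 The Upper Bound in Theorem 1

Fix an admissible problem, a function $f$ satisfying condition 1, and a light level $W$. We use the leave-one-out argument of Haussler et al. (1994).

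Draw the query from the logging distribution, independently of a fold. After insertion, the fold consists of $n'$ i.i.d. pairs with $n/6\le n'\le n$. The inserted position is uniform and independent of this sequence.

Each pair lies in $\mathcal Z_W$ with probability at most $G(W)$, and in $\mathcal Z_W\cap\{y\ne f\}$ with probability at most $\xi/W$. A binomial variable exceeds $t$ with probability at most $2^{-t}$ whenever $t$ is at least six times its mean. So, except with probability $2n^{-2}$, the retained list $\mathbf z$ has length at most $N_W$ and its grades lie in $\Theta(\mathbf z,J_W)$.

Let $\beta$ be the total mass of $\min_k\nu_k$. It is positive by mutual absolute continuity. The law of the artificial reward is at most $1/\beta$ times the true reward law. Using it therefore multiplies the probability of any event by at most $1/\beta$. Averaging over the inserted position gives
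$$\mathbb P[z\in\mathcal Z_W,\ \text{the fold errs}]\le\frac{\kappa_W}{\beta n'}+\frac2{n^2}\le\frac{C\kappa_W}{n},\qquad \mathbb P[z\in\mathcal Z_W,\ \text{the fold abstains}]\le\frac{C\kappa_W^2}{n}.$$

We now combine the folds. Votes of three predictors are also analyzed by Aden-Ali et al. (2024); here the vote provides a second-moment bound. Draw the randomness for all queries in advance, independently across folds. Let $p_1,p_2,p_3$ be the logging probabilities of the three mistake sets within $\mathcal Z_W$. These variables are i.i.d.

The vote returns a wrong grade only if two folds err. Its mistake set therefore has logging probability
$$p_W\le\sum_{s<t}\min\{p_s,p_t\}\le\sum_{s<t}\sqrt{p_sp_t},$$
and so $(\mathbb Ep_W^2)^{1/2}\le3\,\mathbb Ep_1\le C\kappa_W/n$. The weight is kept only if some fold errs or abstains. Within $\mathcal Z_W$, this has probability at most $C\kappa_W^2/n$.

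Pairs with $w<1/n$ contribute at most $1/n$ to the bias term in (1). Pairs with $w\ge W^\star$ contribute at most $H$. The root mean square of that term is thus at most
$$\frac1n+H+\sum_{W\text{ light}}2W\cdot\frac{C\kappa_W}{n}\le\frac1n+CL\Phi .$$
The expected variance term is at most $\frac2n\sum_W4W^2\cdot C\kappa_W^2/n\le CL\Phi^2$. Hence $B\le C(L\Phi+1/n)$. ∎

## B. Proof of the Reduction

### B.1 Proof of Lemma 1

We use a truncated Gaussian kernel of the kind introduced for average-case reductions (Ma and Wu, 2015).

By linear independence, the map $u\mapsto(\int u\,d\nu_l)_l$ from bounded measurable functions to $\mathbb R^q$ is onto. Choose bounded $u_1,\dots,u_{q-1}$ with $\int u_k\,d\nu_l=\mathbf 1\{k=l\}$, and put $u_q=1-\sum_{k<q}u_k$. The same identity then holds for $k=q$.

Let $\varphi_k$ be the Gaussian density on $\mathbb R^{3q}$ with identity covariance whose mean is $\alpha$ times three copies of the $k$th unit vector. Let $t=C\sqrt L$. By symmetry, all $\varphi_k$ give the cube $[-t,t]^{3q}$ the same mass. For suitable $C$ and all $\alpha\le1$, this mass is at least $1-n^{-3}$.

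On the cube, $e^{-6\alpha t}\le\varphi_k/\varphi_1\le e^{6\alpha t}$. If $\alpha t$ is a small enough constant, then
$$\sum_ku_k(r)\varphi_k=\varphi_1\Big(1+\sum_ku_k(r)\big(\varphi_k/\varphi_1-1\big)\Big)\ge0$$
there, for every $r$. The integral of this function over the cube does not depend on $r$.

Given $r$, sample from this function, restricted to the cube and normalized. If $r\sim\nu_l$, the sample has law $\varphi_l$ conditioned on the cube. Divide it by $\alpha$, and repeat independently at each position. ∎

### B.2 Two-Point Bounds and Test Problems

Suppose that two admissible problems share $(D,\mu,\pi)$, and that their grades differ on a set of logging probability at most $1/n$. With probability at least $1/4$, no round falls in this set, and on that event the two data distributions agree. Their values $V,V'$ therefore satisfy
$$R\ge|V-V'|/4.\tag{3}$$

**The term $H$.** Take an admissible problem, and let $E=\{z\in\mathcal Z:w\ge W^\star,\ m_{y(z)}>m_{f_0(z)}\}$. In both policies, move all probability outside $E$ to the null action. The new problem is admissible with grades $y$ and also with grades $f_0$. Since $\mathbb P_\mu(E)\le1/n$, inequality (3) gives $\Delta\,\mathbb P_\pi(E)\le4R$. The set with the opposite sign is handled in the same way, so
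$$H\le8R/\Delta.\tag{4}$$

**Test problems.** Fix a light $W$, a nonempty list $\mathbf z$ of length $N$, and $\gamma>0$ with $2\gamma N\le nG(W)$. For each position, add mass $2\max\{1,W\}\gamma/n$ to its context. The total is at most one. Place the remaining mass on the first context, and call the result $D$.

For $I\subseteq[N]$, define $\mu$ and $\pi_I$ as follows. Every position adds $\gamma/n$ to the joint logging probability of its pair. Every position in $I$ adds $W\gamma/n$ to the joint target probability of its pair. Both policies put their remaining probability, at least one half in each context, on the null action.

The weights on $\mathcal Z$ are at most $W$, and $\mathbb P_\mu(\mathcal Z)\le G(W)$. Condition 2 of admissibility therefore holds. If the list has grades $\theta$, then
$$V(\pi_I)=\frac{W\gamma}{n}\sum_{i\in I}m_{\theta_i}.\tag{5}$$
Condition 1 holds for a grade function realizing $\theta$ whenever $\theta\in\Theta(\mathbf z,n\xi/(W\gamma))$.

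In particular, take $N=1$, $\gamma=1/2$, and a pair on which two members of $\mathcal F$ differ. Then (3) gives
$$R\ge\frac{\Delta W}{8n}\qquad\text{for every light }W.\tag{6}$$

### B.3 Proof of Lemma 2

Choose $\gamma=c/L^3$ small enough that
$$q\big(e^{(\chi-1)\gamma}-1\big)\le a^2\qquad\text{and}\qquad2\gamma(6+3L)\le1.$$
Since $nG(W)>1$, we have $2\gamma N\le nG(W)$, so the test problems are defined.

Their data can be generated as follows. In each round, position $i$ is selected with probability $\gamma/n$ and yields a reward from $\nu_{\theta_i}$. Otherwise the round is null, with a law that does not depend on $\theta$. This experiment makes sense for every $\theta\in[q]^N$. We write $\mathbb E_\theta$ for its expectation.

For a bounded statistic $T$, define the polynomial
$$M^T(x)=\sum_{\theta'\in[q]^N}\mathbb E_{\theta'}[T]\prod_i\bar x_{i,\theta'_i},$$
where $\bar x_i$ is the orthogonal projection of the block $x_i\in\mathbb R^q$ onto the hyperplane of vectors with sum one. We claim that, if $\theta$ and $\theta'$ differ at $j$ positions, then for every real $t$,
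$$\big(\mathbb E(M^T(\theta'+g/a)-t)^2\big)^{1/2}\le(1+\sqrt2\,a)^j\big(\mathbb E_\theta(T-t)^2\big)^{1/2}.\tag{7}$$
Since $M^{T-t}=M^T-t$, we may assume $t=0$.

**The case $j=0$.** Let $\Lambda_{ik}$ be the product of $d\nu_k/d\nu_{\theta_i}$ over the rewards from position $i$. Let $\zeta_i$ be the projection of $g_i/a$ onto the vectors with sum zero. A change of measure gives
$$M^T(\theta+g/a)=\sum_{A\subseteq[N]}\mathbb E_\theta[TY_A],\qquad Y_A=\prod_{i\in A}\sum_k\zeta_{ik}(\Lambda_{ik}-1).$$
The summands are orthogonal as functions of $g$.

Let $\mathcal H_A$ be the span of the products $\prod_{i\in A}(\Lambda_{i,k_i}-1)$. Given the selected positions, the factors for different $i$ are independent and centered. The spaces $\mathcal H_A$ are therefore mutually orthogonal under $\mathbb E_\theta$. Writing $T_A$ for the projection of $T$ onto $\mathcal H_A$, Cauchy–Schwarz gives
$$\mathbb E\,M^T(\theta+g/a)^2\le\sum_A\mathbb E_\theta[T_A^2]\cdot\mathbb E_g\mathbb E_\theta[Y_A^2].$$

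Let $n_i$ count the rounds that select position $i$. Multinomial counts satisfy $\mathbb E\prod_i\binom{n_i}{k_i}\le\prod_i\gamma^{k_i}/k_i!$. Expanding $\chi^{n_i}=(1+(\chi-1))^{n_i}$, we obtain
$$\mathbb E_g\mathbb E_\theta[Y_A^2]\le\Big(\frac q{a^2}\Big)^{|A|}\mathbb E\prod_{i\in A}(\chi^{n_i}-1)\le\Big(\frac{q(e^{(\chi-1)\gamma}-1)}{a^2}\Big)^{|A|}\le1.$$
Bessel's inequality now proves (7) for $j=0$.

**The case $j>0$.** With all other blocks fixed, $M^T$ is affine in $x_i$. If its value at the center is $b_0$ and its gradient is $b$, then its root mean square is $(b_0^2+\|b\|^2/a^2)^{1/2}$. Changing the grade moves the center by $\sqrt2$. This increases the root mean square by at most $\sqrt2\|b\|$, and hence by a factor of at most $1+\sqrt2\,a$. Integrating over the other blocks and repeating $j$ times proves (7).

**Completing the proof.** Every $\theta\in\Theta(\mathbf z,J_W)$ is within $9L$ positions of a vector for which all the test problems are admissible. Indeed, if $n\xi/W\ge1$, then $J_W\le n\xi/(W\gamma)$, and $\theta$ itself qualifies. Otherwise $J_W\le9L$, and the grades of a member of $\mathcal F$ qualify.

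By (6), $R>0$. Choose an estimator with values in $[0,1]$ and worst-case error at most $2R$, and let $T_I$ be its output for the target $\pi_I$. For $I_\pm=\{i:\sigma_i=\pm1\}$, put
$$M_\sigma=\frac n{W\gamma}\big(M^{T_{I_+}}-M^{T_{I_-}}\big).$$
We have $(1+\sqrt2\,a)^{9L}\le C$. Also, changing $9L$ grades changes $\langle\sigma,m_\theta\rangle$ by at most $9L$. So (5) and (7) give (2) with $\varepsilon=CnR/(W\gamma)+9L$. By (6), $\varepsilon\le CL^3nR/W$. ∎

### B.4 A Small Dictionary from a Fourier Expansion

For $Q:\{\pm1\}^N\to\mathbb R$, write $Q(\sigma)=\sum_A\hat Q(A)\prod_{i\in A}\sigma_i$ and $\|Q\|^2=\sum_A\hat Q(A)^2$. The next lemma resembles the hypergraph container method (Balogh et al., 2015; Saxton and Thomason, 2015), in that a few elements of a hidden set are used to locate others.

**Lemma 4.** *Let $N\le n$. For every $Q$, there is a finite set $\mathcal D(Q)$ of nonnegative vectors of norm at most one, containing zero and measurable in $Q$, with two properties.*

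1. *$\mathbb E\max_{v\in\mathcal D(Q)}\langle v,g\rangle\le C\sqrt L$.*
2. *If $h\in[0,1]^N$ satisfies $\sum_{A\ne\emptyset}|\hat Q(A)|\prod_{i\in A}h_i\ge\|Q\|>0$, then $\langle v,h\rangle\ge1/2$ for some $v\in\mathcal D(Q)$.*

*Proof.* For $1\le d\le N$, let $F_d(i_1,\dots,i_d)=|\hat Q(\{i_1,\dots,i_d\})|/\sqrt{d!}$ if the indices are distinct, and zero otherwise. Extend $F_d$ to shorter strings by
$$F_d(s)=\Big(\sum_iF_d(s,i)^2\Big)^{1/2}.$$
Then $F_d(\emptyset)\le\|Q\|$. Let $\mathcal D(Q)$ consist of zero and the vectors
$$v_{d,s}=\frac{F_d(s,\cdot)}{\sqrt j\,F_d(s)},\qquad1\le j\le d\le N,\quad s\in[N]^{j-1},\quad F_d(s)>0.$$

For each $j$, there are at most $N^j$ such vectors, and each has norm $j^{-1/2}$. Hence $\mathbb P[\max_v\langle v,g\rangle>t]\le\sum_{j\ge1}(Ne^{-t^2/2})^j$. Integrating this bound proves the first property.

Suppose that $\langle v,h\rangle<1/2$ for all $v\in\mathcal D(Q)$. Fix $d$, and let $t_j=\sum_{s\in[N]^j}F_d(s)h_{s_1}\cdots h_{s_j}$. Summing over the last index gives $t_j\le\frac{\sqrt j}2t_{j-1}$. Therefore
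$$\sum_{|A|=d}|\hat Q(A)|\prod_{i\in A}h_i=\frac{t_d}{\sqrt{d!}}\le2^{-d}\|Q\|.$$
The sum over $1\le d\le N$ is less than $\|Q\|$, which proves the second property. ∎

### B.5 Proof of Lemma 3

Let $X_1,X_2,X_3$ be the three copies. For $X=\theta+g/\alpha$, define
$$\tilde X=X+\sqrt{a^{-2}-\alpha^{-2}}\,g',\qquad Uf(X)=\mathbb E[f(\tilde X)\mid X],$$
where $g'$ is an independent standard Gaussian vector. The operator $U$ does not depend on $\theta$. The vector $\tilde X$ has the law of $\theta+g/a$, and the standardized versions of $X$ and $\tilde X$ have correlation $\rho=1/(3L)$.

Write $\|f\|_s=(\mathbb Ef^s)^{1/s}$. We use two classical inequalities for $f\ge0$.

- **Nelson (1973):** $\|Uf\|_s\le\|f\|_2$ if $s\ge2$ and $\rho^2(s-1)\le1$.
- **Borell (1982):** $\|Uf\|_s\ge\|f\|_t$ if $s<t<1$ and $\rho^2(1-s)\le1-t$.

We also use a consequence of the Sudakov–Fernique inequality. Applying a $K$-Lipschitz map to a bounded set of vectors multiplies its Gaussian width $\mathbb E\sup_v\langle v,g\rangle$ by at most $K$.

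**Step 1: An initial predictor.** With $\sigma$ uniform, let
$$\phi(x)=\mathbb E_\sigma[\sigma M_\sigma(x)],\qquad \mathrm{err}(x)^2=\mathbb E_\sigma\big(M_\sigma(x)-\langle\sigma,m_\theta\rangle\big)^2.$$
Bessel's inequality gives $\|\phi(x)-m_\theta\|\le\mathrm{err}(x)$. Hence $\|U\phi(X_1)-m_\theta\|\le U\mathrm{err}(X_1)$. By (2), Nelson's inequality with $s=2L$, and Markov's inequality, this is at most $e\varepsilon$ except with probability $n^{-2}$.

Let $\hat\theta_i$ be a grade whose mean is closest to $(U\phi(X_1))_i$. Put
$$\delta=m_\theta-m_{\hat\theta},\qquad S=\{i:\hat\theta_i\ne\theta_i\}.$$
On the good event, $\|\delta\|\le2e\varepsilon$. Also $|\delta_i|\ge\Delta$ on $S$. The bad event adds at most one expected mistake, so we now condition on a value of $X_1$ in the good event.

**Step 2: Every large set of mistakes is visible.** Let
$$Q_x(\sigma)=M_\sigma(x)-\langle\sigma,m_{\hat\theta}\rangle,\qquad k=\lceil28\varepsilon/\Delta\rceil.$$
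Let $\mathcal P$ be the set of vectors $h\in[0,1]^N$ that are supported on $S$ and have $\sum_ih_i=k$.

The root mean square of $\|Q_{\tilde X}\|$ is at most $\varepsilon+\|\delta\|<6.5\,\varepsilon$. Thus $\|Q_{\tilde X}\|\le13\varepsilon$ with probability at least $3/4$.

Fix $h\in\mathcal P$, and let $\mathbb E^h$ average over independent signs $\sigma_i$ with means $\mathrm{sign}(\delta_i)h_i$. Then $\mathbb E^h\langle\sigma,\delta\rangle\ge28\varepsilon$. Since (2) holds for every $\sigma$, Jensen's and Chebyshev's inequalities give $\mathbb E^hQ_{\tilde X}\ge26\varepsilon$ with probability at least $3/4$. When both events occur,
$$\sum_{A\ne\emptyset}|\hat Q_{\tilde X}(A)|\prod_{i\in A}h_i\ \ge\ \mathbb E^hQ_{\tilde X}-|\hat Q_{\tilde X}(\emptyset)|\ \ge\ 13\varepsilon\ \ge\ \|Q_{\tilde X}\|>0.$$
Lemma 4 therefore gives
$$\mathbb E\max_{v\in\mathcal D(Q_{\tilde X})}\langle v,h\rangle\ge\frac14\qquad\text{for every }h\in\mathcal P.\tag{8}$$

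**Step 3: One vector for all sets of mistakes.** Consider measurable maps $v$ with $v(x)\in\mathrm{conv}\,\mathcal D(Q_x)$. Their means $\mathbb Ev(\tilde X)$ form a bounded convex set.

Suppose that $\mathcal P$ is nonempty, so that $k\le n$. By (8) and the minimax theorem, one map $v^\star$ satisfies $\langle\mathbb Ev^\star(\tilde X),h\rangle\ge1/5$ for all $h\in\mathcal P$. Taking $h$ to be an indicator vector shows that fewer than $k$ positions $i\in S$ violate
$$\mathbb Ev_i^\star(\tilde X)\ge\frac1{5k}.\tag{9}$$
If $\mathcal P$ is empty, then $|S|<k$, and the same conclusion holds with $v^\star=0$.

**Step 4: From means to typical values.** The mean in (9) could come from rare values of $\tilde X$. Smoothing removes this possibility. Let $i$ satisfy (9), and apply Borell's inequality with $s=-2L$ and $t=L/(L+1)$. Since $0\le v_i^\star\le1$ and $k\le n$,
$$\|Uv_i^\star\|_{-2L}\ge\|v_i^\star\|_t\ge(\mathbb Ev_i^\star)^{1+1/L}\ge\frac{e^{-2}}{5k}.$$
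By Markov's inequality and $5e^3<101$, we have $Uv_i^\star(X_2)\ge1/(101k)$ except with probability $n^{-2}$.

Define $b(u)=\min\{1,101ku\}$ coordinatewise, and let $b^\star=b(Uv^\star(X_2))$. Then
$$\mathbb E\sum_{i\in S}(1-b_i^\star)\le k+1.\tag{10}$$

**Step 5: Selecting the abstention region.** The map $v^\star$ depends on $\theta$, but $Uv^\star(X_2)$ belongs to a set that the procedure knows. Let $\mathcal K$ be the compact convex set with support function
$$\max_{u\in\mathcal K}\langle u,\zeta\rangle=\mathbb E\Big[\max_{v\in\mathcal D(Q_{\tilde X})}\langle v,\zeta\rangle\ \Big|\ X=X_2\Big].$$
It depends only on $\hat\theta$, $X_2$ and the polynomials $M_\sigma$, and it contains $Uv^\star(X_2)$. By Lemma 4, its elements are nonnegative with norm at most one, and its Gaussian width is at most $C\sqrt L$. The width of $b(\mathcal K)$ is therefore at most $Ck\sqrt L$.

Let $Y_i=1-(X_3)_{i,\hat\theta_i}$. Then $Y=\mathbf 1_S+g/\alpha$, where $g$ is standard Gaussian and independent of $X_1$ and $X_2$. Let $\hat b$ be the lexicographically first maximizer of $\langle\cdot,Y\rangle$ over $b(\mathcal K)$. Comparing it with $b^\star$ gives
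$$\langle\hat b,\mathbf 1_S\rangle\ge\langle b^\star,\mathbf 1_S\rangle+\langle b^\star-\hat b,g\rangle/\alpha.$$
Together with (10), this yields
$$\mathbb E\sum_{i\in S}(1-\hat b_i)\le k+1+Ck\sqrt L/\alpha.$$

The procedure abstains where $\hat b_i>1/2$ and outputs $\hat\theta_i$ elsewhere. It makes at most $2\sum_{i\in S}(1-\hat b_i)$ mistakes. On every outcome, it abstains at no more than $4\|\hat b\|^2\le4(101k)^2$ positions. Since $k\le C\varepsilon$, the lemma follows. ∎

### B.6 The Lower Bound in Theorem 1

Fix a light $W$ and a list of length at most $N_W$. Transform its rewards by Lemma 1, and run the procedure of Lemma 3 with the polynomials of Lemma 2. The total variation error adds at most one expected mistake.

The resulting rule has at most $C\varepsilon^2$ abstentions and at most $CL\varepsilon$ expected mistakes. Hence
$$\kappa_W\le CL\varepsilon\le CL^4nR/W.$$
With (4), this gives $\Phi\le CL^4R$. The rest of Theorem 1 follows from Proposition 1 and Appendix A.3. ∎

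## C. Proof of Proposition 3

Here $H=0$ and $J_W=3L$. The largest light level lies in $(\bar W/2,\bar W]$ and has $N_W\ge n/\bar W\ge d^2$. By Theorem 1, it suffices to bound $\kappa_W$ from above at all light levels and from below at the largest.

**The fixed class.** Abstain on each of the $d$ given pairs that occurs fewer than $CL$ times. Use a majority vote on the other given pairs, and predict grade 1 elsewhere. This rule has at most $CdL$ abstentions and at most $1+3L$ expected mistakes. Hence $\kappa_W\le C(\sqrt{dL}+L)$.

For the lower bound, list each given pair once and use the uniform prior. Then $e_i=p$, and Proposition 2 gives $\kappa_W\ge c\sqrt d$.

**The sparse class.** Predicting grade 1 everywhere gives $\kappa_W\le\lceil d+3L\rceil$.

For the lower bound, take $d$ disjoint groups of $d$ distinct pairs. In each group, independently give grade 2 to one uniformly random pair. Likelihood ratios under flip noise are bounded, so every pair has posterior probability at least $c/d$ of being the chosen one. Since $d\ge2$, this implies $e_i\ge c/d$. Hence
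$$\sum_i\min\{e_i,1/k\}\ge\min\{cd,\ d^2/k\},$$
and Proposition 2 gives $\kappa_W\ge cd$.

**Shrinkage that depends only on the weight.** For $\mathcal F_{\rm fixed}$, give each of the $d$ pairs logging probability $1/n$. Give one further pair logging probability $1/(4\bar W)$. Let all of these pairs have weight $\bar W$. Their total target probability is at most $1/2$, so the null action completes this to an admissible problem, as in Appendix B.2.

Draw the $d$ grades uniformly. Let $d'$ count the given pairs that are absent from the training data, so that $\mathbb Ed'\ge d/4$. Write $\phi(\bar W)=\lambda\bar W$ with $\lambda\in[0,1]$. Given the training outcome, Jensen's inequality shows that the expression inside (1) has expectation at least
$$(1-\lambda)^2\Big(\frac{\Delta d'\bar W}{2n}\Big)^2+\lambda^2\,\frac{p(1-p)\bar W}{2n}.$$
Since $(d'\bar W/n)^2\le\bar W/n$, this is at least $c(d'\bar W/n)^2$ for every $\lambda$. Taking expectations gives $B\ge c\bar Wd/n$. ∎
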